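# Weight Spectra Determine the Minimax Exponent of Exploration in Markov Decision Processes with Gaussian Neural Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition noise allows reinforcement learning with neural dynamics to avoid the Eluder dimension, but the known bounds pay exponentially in the feature dimension or in the signal-to-noise ratio. We determine the price in terms of the weights of the network. We study energy-based Markov decision processes with $A$ actions and noise level $\sigma$, in which a network with 1-Lipschitz activations and outputs bounded by $R$ predicts the next feature from the current one. We assume that the base density of the features is log-concave, which covers additive Gaussian noise.

From $A$ and the singular values of the layers we form a Kaplan–Yorke dimension $D$. We prove that, with $A$ and the spectrum fixed, $\widetilde O((R/\sigma)^D H^4\epsilon^{-2})$ episodes per unit of log-covering number suffice to find an $\epsilon$-optimal policy over horizon $H$. We also prove that the exponent $D$ is optimal for every spectrum. For non-expanding spectra, this lower bound already holds for ReLU networks.

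A network of depth $L$ whose squared weights sum to $B$ has $D\le (B+2\log A)/L$. For fixed $A$ and $B$, exploration is therefore polynomial, and the state dimension and the width enter only through the log-covering number. All our guarantees concern sample complexity, not running time.

**Keywords:** Reinforcement Learning, Neural Network, Kaplan–Yorke Dimension, Coverability.

## 1 Introduction

Most guarantees for exploration with general function classes depend on the Eluder dimension, which is exponentially large for a single ReLU neuron (Dong et al., 2021). Zheng et al. (2023) found a way around this obstacle. In their *Markov decision processes (MDPs) with neural dynamics*, the transition is a Gaussian kernel evaluated at learned features. The cost of exploration is charged to that kernel, and the networks enter only through their covering numbers.

The charge is still exponential. Their error bound contains $(\log N)^{m+1}$, where $m$ is the feature dimension and $N$ is the number of iterations, and a constant controlled through $e^{O(R^2/\sigma^2)}$. An analysis based on a single transition must treat every output of the network as reachable, and a high-dimensional ball contains exponentially many distinguishable outputs. This leads to the following question.

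*Which property of the network decides whether exploration in high dimensions is polynomial, and what is the degree of the polynomial?*

Our answer comes from following all policies under one realization of the noise. At each step the set of reachable features is copied $A$ times, once for each action, and each copy is stretched or compressed by the layers of the network. The resulting set behaves like a fractal. Its dimension is the order of volume at which copying and compression balance, and the noise fixes the resolution at which it must be explored.

**Contributions.** The results below assume finitely many actions, a bounded network that acts on the current feature, and a log-concave feature density (Assumptions 5.1 and 5.2).

1. We bound the cost of exploration by $C_0(R/\sigma)^D$, where $D$ and $C_0$ are explicit functions of $A$ and the singular values (Theorem 5.3). The network need not be smooth or contractive. The reward class is unrestricted, and the encoder may be unknown.
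2. For every spectrum, no algorithm attains a smaller exponent (Theorem 5.4). Thus $D$, which is usually not an integer, is the exact minimax exponent (Corollary 5.5). For expanding spectra, the lower bound uses a general 1-Lipschitz activation.
3. For ReLU networks of depth $L$ with squared weight norm at most $B$, the exponent lies between $\lfloor B/L\rfloor$ and $(B+2\log A)/L$ (Corollary 5.6). The weight-decay penalty per layer thus takes the place of the feature dimension.

### 1.1 Related Work

Kakade et al. (2020) study Gaussian dynamics with known features. Ren et al. (2022) allow an unknown mean function and pay its Eluder dimension. Zheng et al. (2023) is the closest work, and we use their model. Low-rank MDPs with unknown features admit oracle-efficient algorithms (Uehara et al., 2022), now with near-optimal dependence on the rank (Huang & Cheng, 2026). Malik et al. (2021) obtain bounds that are exponential in a planning window, whereas our systems may remember an action for the whole episode.

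Xie et al. (2023) showed that *coverability* permits exploration, and Amortila et al. (2024) developed algorithms for it based on estimation and planning oracles. Our algorithm is optimistic maximum likelihood estimation (Liu et al., 2022), and its analysis given a coverability bound follows Xie et al. What is new is the coverability bound and its optimality.

The formula for $D$ comes from dynamical systems (Kaplan & Yorke, 1979). It bounds the dimension of smooth attractors (Douady & Oesterlé, 1980) and, with the branching factor, of self-affine sets (Falconer, 1988). Those arguments use linear approximations at small scales. We need a bound at a fixed scale, for non-smooth maps, with constants free of the ambient dimension. We obtain it from the Wills functional and the comparison theorem of Mourtada (2023). The view of the squared weight norm per layer as a rank is due to Jacot (2023).

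### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $[n]=\{1,\dots,n\}$. The singular values of a matrix $W$ are $\varsigma_1(W)\ge\varsigma_2(W)\ge\cdots$, padded with zeros. The density of $\mathcal N(0,r^2I)$ is $\gamma_r$. The symbols $G,G'$ denote independent standard Gaussian vectors. Total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$.

## 2 Preliminary

An episodic MDP has a Borel state space $\mathcal S\subseteq\mathbb R^d$, an action set $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, a horizon $H$, and a fixed initial state $s_1$. At step $h$ the agent chooses $a_h$ and receives a reward in $[0,1]$ with mean $r_h^*(s_h,a_h)$. Independently of that reward, it moves to $s_{h+1}\sim\mathcal P_h^*(\cdot\mid s_h,a_h)$.

We write $J(\pi)$ for the expected total reward of a policy $\pi$, and $J^*$ for its supremum. The *suboptimality* of $\pi$ is $J^*-J(\pi)$.

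## 3 Markov Decision Processes with Neural Dynamics

We first recall the model, with the noise level made explicit.

**Definition 3.1** (MDPs with Neural Dynamics; Zheng et al., 2023). *The learner knows $\sigma>0$ and three classes: $\Phi$, of maps $\mathcal S\times\mathcal A\to\mathbb R^m$; $\Psi$, of maps $\mathcal S\to\mathbb R^m$; and $\mathcal R$, of maps $\mathcal S\times\mathcal A\to[0,1]$. We have $r_h^*\in\mathcal R$, and the transition density is*

$$\mathcal P_h^*(s'\mid s,a)\propto\exp\Big(-\frac{\|\psi^*_{h+1}(s')-\phi_h^*(s,a)\|^2}{2\sigma^2}\Big),\qquad \phi_h^*\in\Phi,\quad \psi_{h+1}^*\in\Psi. \tag{3.1}$$

*All pairs in $\Phi\times\Psi$ are assumed to have finite, positive normalizing constants.*

**Definition 3.2** (Spectral Profile). *A network is a map $f=g_L\circ W_L\circ\cdots\circ g_1\circ W_1$ from $\mathbb R^m$ to $\mathbb R^m$, where the $W_l$ are matrices of any size and the $g_l$ are 1-Lipschitz. Let $\alpha_1\ge\dots\ge\alpha_m\ge0$, and put $\omega_j=\alpha_1\cdots\alpha_j$ and $\omega_0=1$. The network has profile $\alpha$ if*

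$$\prod_{l=1}^L\prod_{i=1}^j\varsigma_i(W_l)\le\omega_j\qquad\text{for all }j\in[m].$$

One can always take $\alpha_i=\prod_l\varsigma_i(W_l)$. Biases are absorbed in the $g_l$ and are unrestricted.

**Definition 3.3** (Kaplan–Yorke Dimension). *Set $\alpha_{m+1}=0$, and let $k\ge 0$ be the largest index with $A\omega_k\ge1$. We define*

$$D=k+\frac{\log(A\omega_k)}{\log(1/\alpha_{k+1})},\qquad \lambda=\log A+\sum_{i=1}^m(\log\alpha_i)_+,\qquad C_0=e^{\lambda+3\sqrt{\lambda+D}},$$

*where the fraction is zero if $\alpha_{k+1}=0$.*

We have $k\le D<k+1$, and $D$ is at most the number of nonzero $\alpha_i$. It is convenient to work with

$$\kappa(u)=\log A+\sum_{i=1}^m(u+\log\alpha_i)_+=\log A+\max_{0\le j\le m}\,(ju+\log\omega_j). \tag{3.2}$$

Lemma B.1 shows that $D\le\kappa(u)/u$ for every $u>0$.

**Generality of Definition 3.2.** The dimension $D$ can remain bounded as $m$ grows, even for expanding dynamics.

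- *Few large singular values.* Suppose that at most $p$ of the $\alpha_i$ exceed $1/2$, and that none exceeds $K\ge1$. Taking $u=\log2$ gives $D\le\log_2A+p\log_2(2K)$.
- *Dissipative systems.* Let $f$ consist of $n$ substeps $z\mapsto e^{-\Lambda/n}(z+b(z)/n)$. Here $b$ is $K$-Lipschitz, and $\Lambda$ is symmetric with $i$-th smallest eigenvalue at least $i^2$, as in a one-dimensional reaction–diffusion equation. Then $f$ has profile $\alpha_i=e^{K-i^2}$. Taking $u=K+\log A$ gives $D\le1+3\sqrt{K+\log A}$, however fine the spatial discretization.

## 4 Algorithm

**Model Estimation.** The learner replaces each observed reward $r$ by a bit $y\sim\mathrm{Ber}(1/4+r/2)$. A triple in $\Phi\times\Psi\times\mathcal R$ then defines a conditional density

$$M(y,s'\mid s,a)=\mathrm{Ber}\big(y;\,1/4+r(s,a)/2\big)\,\mathcal P(s'\mid s,a).$$

Let $\mathcal M$ be the set of these densities. Let $\mathcal N(\eta)$ be the smallest size of a subset of $\mathcal M$ that approximates each $\log M$ within $\eta$ in the supremum norm. Before episode $n$, the learner forms

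$$\mathcal L_h^n(M)=\sum_{\tau<n}\log M(y_h^\tau,s_{h+1}^\tau\mid s_h^\tau,a_h^\tau),\qquad \mathcal C_h^n=\Big\{M\in\mathcal M:\mathcal L_h^n(M)\ge\sup_{\mathcal M}\mathcal L_h^n-\beta\Big\}. \tag{4.1}$$

**Policy Update.** Write $J(\pi;M_{1:H})$ for the value of $\pi$ in the model $(M_1,\dots,M_H)$. We assume that the maximum below is attained.

---

**Algorithm 1** Optimistic Maximum Likelihood Estimation

1. For $n=1,\dots,N$:
   - Form the sets (4.1).
   - Choose $(\pi^n,M^n_{1:H})$ to maximize $J(\pi;M_{1:H})$ subject to $M_h\in\mathcal C_h^n$ for all $h$.
   - Run $\pi^n$ for one episode.
2. Return the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^N$.

---

**Remark 4.1** (Computation). Algorithm 1 optimizes over a confidence set. This is a stronger requirement than the estimation and planning oracles of Zheng et al. (2023), and we make no claim about running time.

## 5 Theory

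The two assumptions concern only the true model. The learner needs to know neither $\alpha$ nor $R$.

**Assumption 5.1** (Bounded Network on the Features). *For all $h$ and $a$, we have $\phi_h^*(s,a)=f_{h,a}(\psi_h^*(s))$, where $f_{h,a}$ is a network with profile $\alpha$. Moreover, $\|\phi_h^*(s,a)\|\le R$ for some $R\ge\sigma$.*

**Assumption 5.2** (Log-Concave Feature Density). *For $h\ge2$, the image under $\psi_h^*$ of Lebesgue measure on $\mathcal S$ has a bounded log-concave density on $\mathbb R^m$.*

Assumption 5.2 holds for additive noise, $s'=\phi_h^*(s,a)+\sigma G$, and for its restriction to a convex state space. It also holds when $\psi_h^*$ is an unknown diffeomorphism onto a convex set with constant Jacobian determinant.

**Theorem 5.3** (Sample Complexity). *Suppose that Assumptions 5.1 and 5.2 hold. Let $N\ge3$, $\delta\in(0,1/2]$, $\eta\in[0,1]$, and $\beta=\log(2H\mathcal N(\eta)/\delta)+N\eta$. With probability at least $1-\delta$, Algorithm 1 satisfies*

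$$J^*-J(\widehat\pi)=\frac1N\sum_{n=1}^N\big(J^*-J(\pi^n)\big)\le12H^2\sqrt{\frac{A\,C_0\,(R/\sigma)^D\,\beta\log N}{N}}.$$

*Proof.* See Appendix C. $\square$

For finite classes one takes $\eta=0$. For infinite classes whose features are bounded by $R'$, a uniform perturbation of $(\phi,\psi,r)$ by $\varepsilon$ changes $\log M$ by at most $(8R'/\sigma^2+2)\varepsilon$. Hence the usual covering numbers control $\mathcal N(\eta)$. In particular, log-covering numbers of order $\varepsilon^{-\gamma}$ give the rate $\widetilde O(N^{-1/(2+2\gamma)})$ for every $\gamma\ge0$.

**Theorem 5.4** (Lower Bound). *Fix $A\ge2$, a profile $\alpha$ with $\alpha_1>0$, and $\zeta>0$. There are $c,c',X_0>0$, depending only on these, with the following property. Let $X=R/\sigma\ge X_0$, $H\ge c'\log X$, and $\epsilon\in(0,1/16]$.*

*There are known dynamics on a cube, with $\psi_h^*$ the identity, that satisfy Assumptions 5.1 and 5.2, and a class of Bernoulli rewards with $\log|\mathcal R|\le c'\log X$, such that every algorithm using $N$ episodes has expected suboptimality at least $2\epsilon$ for some choice of rewards, in each of the following cases.*

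1. *$N\le c\,X^{D-\zeta}/\epsilon^2$.*
2. *$\alpha_1\le1$ and $N\le c\,(X/\log^2X)^D/\epsilon^2$. In this case the dynamics can be given by ReLU networks of any prescribed depth $L$, with $W_l=\mathrm{diag}(\alpha)^{1/L}$.*

*Proof.* See Appendix D. $\square$

To combine the two theorems, fix $A$, $\alpha$ with $\alpha_1>0$, and $\epsilon\le1/16$. Consider all problem classes with $R/\sigma=X$, $H\le\log^2X$, and $\log|\mathcal M|\le\log^2X$. Let $N^\star(X)$ be the least number of episodes with which, for each such class, some algorithm has expected suboptimality at most $\epsilon$ on all instances satisfying Assumptions 5.1 and 5.2.

**Corollary 5.5** (Exact Exponent). *We have $\displaystyle\lim_{X\to\infty}\frac{\log N^\star(X)}{\log X}=D$.*

**Corollary 5.6** (Weight Decay). *Suppose that the networks in Assumption 5.1 have depth $L$ and satisfy $\sum_l\|W_l\|_F^2\le B$. Under Assumption 5.2, Theorem 5.3 holds with*

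$$D\le\frac{B+2\log A}{L},\qquad C_0\le A\exp\big(B/5+6\sqrt{B+\log A}\big).$$

*If $B\ge L$, there are ReLU networks of this kind for which Theorem 5.4(2) holds with exponent $\lfloor B/L\rfloor$.*

Finally, some condition on the feature density is necessary.

**Proposition 5.7** (Role of Log-Concavity). *Without Assumption 5.2, for all large $X=R/\sigma$ there is a problem with $A=2$, $D=1$, $\lambda=\log 2$, and $H,\log|\mathcal M|=O(X^2)$, on which expected suboptimality $1/16$ requires $e^{\Omega(X^2)}$ episodes.*

*Proof.* See Appendix E for the last three statements. $\square$

## 6 Proof Sketch of Theorems 5.3 and 5.4

**Common Noise.** We realize the noise at step $h$ as a random 1-Lipschitz map that is shared by all policies. Given these maps, the predictions that any policy can produce form a finite set $K_h$. The state densities of all policies then lie below one function, whose integral is at most the expectation of

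$$\mathcal W_\sigma(K_h)=\int\max_{x\in K_h}\gamma_\sigma(z-x)\,\mathrm dz.$$

This is the Wills functional of $K_h$ at scale $\sigma$, a soft count of its distinguishable points.

**Change of Scale.** Activations do not increase the functional, and a linear layer increases it by at most a product of singular values. No further constant appears, so

$$\log\mathcal W_{e^{-u}r}(K_{h+1})\le\log\mathcal W_r(K_h)+\kappa(u). \tag{6.1}$$

Going one step back in time therefore coarsens the scale by $e^u$ at cost $\kappa(u)$. The best ratio $\kappa(u)/u$ is $D$, so passing from scale $\sigma$ to scale $R$ costs $(R/\sigma)^D$.

**Removing the Dimension.** The functional of a ball of radius $R$ grows with the dimension even at scale $R$. We avoid this by applying (6.1) between the scales $r$ and $2r$. This bounds the largest Gaussian width of the sets $K_h$ by half of itself plus a dimension-free term.

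**Lower Bound.** We build dynamics that store about $D\log(R/\sigma)$ nats of the action history, and hide the reward at one stored message. Messages are written as digits of the coordinates. Expanding coordinates push digits out of the bounded region, and contracting coordinates push them below the noise level. A Lipschitz recoding moves digits between the two kinds of coordinates before they are lost. A counting argument shows that such a recoding exists at every rate below $D$.

# Appendix

## A Detailed Comparison with Existing Literature

**Comparison with Zheng et al. (2023).** They take $\sigma=1$ and assume that the state space and both feature maps are bounded. They need neither the network structure of Assumption 5.1 nor Assumption 5.2, and they use weaker oracles. Under our assumptions, Theorem 5.3 replaces their factor $e^{O(R^2)}(\log N)^{m+1}$ in the error by $\sqrt{C_0R^D\log N}$, and removes their restriction $\gamma<1/2$ on the entropy exponent.

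**Comparison with Ren et al. (2022).** Their bound depends on the Eluder dimension of the class of mean functions. The one-neuron class of Dong et al. (2021) has exponentially large Eluder dimension but constant weight norm, so Corollary 5.6 gives a polynomial bound for it.

**Comparison with One-Step Coverability.** The pushforward coverability $\int\sup_{s,a}\mathcal P_h^*(s'\mid s,a)\,\mathrm ds'$ cannot yield Theorem 5.3. Take $\mathcal S=\mathbb R^m$, $A=2$, and $\psi_h^*$ the identity. Let $\phi_h^*(s,a)$ be the projection of $s/2+b_a$ onto the ball of radius $R$. Then $D=1$. However, the range of $\phi_h^*$ is the whole ball. By (B.2) below and $\mathbb E\|G\|\ge\sqrt{m-1}$, the pushforward coverability is at least $e^{R^2/2\sigma^2}$ once $m\ge R^2/\sigma^2+1$.

## B Supplementary for the Wills Functional

We begin with the properties of $\kappa$. Since $A\omega_{k+1}<1\le A\omega_k$, the number $u_*=\log(1/\alpha_{k+1})$ lies in $(0,\infty]$.

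**Lemma B.1.** *For $u\ge0$ we have $\kappa(u)\ge Du$. For $0\le u\le u_*$ we have $\kappa(u)\le\lambda+Du$. If $u_*<\infty$, then $\kappa(u_*)=Du_*$.*

*Proof.* If $u_*=\infty$, then $\kappa(u)\ge\log(A\omega_k)+ku\ge Du$. Otherwise $\log(A\omega_k)=(D-k)u_*$, and

$$\kappa(u)\ge\log(A\omega_k)+ku+(D-k)(u-u_*)=Du.$$

For $u\le u_*$, the terms with $i>k$ in (3.2) vanish, so $\kappa(u)\le\lambda+ku$. At $u=u_*$ we have $u+\log\alpha_i\ge0$ for all $i\le k$. Hence $\kappa(u_*)=\log(A\omega_k)+ku_*=Du_*$. $\square$

For finitely many points $x_j$ with weights $c_j>0$, define

$$\mathcal W_r(x;c)=\int\max_jc_j\gamma_r(z-x_j)\,\mathrm dz=\mathbb E\max_jc_j\exp\Big(\frac{\langle x_j,G\rangle}r-\frac{\|x_j\|^2}{2r^2}\Big). \tag{B.1}$$

For a finite set $K$ with unit weights we write $\mathcal W_r(K)$. The functional is invariant under translations and subadditive under unions, and it equals 1 on singletons.

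Let $w(K)=\mathbb E\max_{x\in K}\langle x,G\rangle$. If $K$ lies in a ball of radius $R$, then

$$\frac{w(K)}r-\frac{R^2}{2r^2}\le\log\mathcal W_r(K)\le\frac{w(K)}r. \tag{B.2}$$

The left inequality is Jensen's inequality, after centering the ball. The right one follows from the inequality $\mathbb E\exp\max_j(Z_j-\tfrac12\mathbb EZ_j^2)\le\exp\mathbb E\max_jZ_j$, valid for every centered Gaussian vector $Z$ (Vitale, 1996).

For unit weights, the next lemma is Theorem 4.1 of Mourtada (2023). We prove the weighted form by Gaussian interpolation, as in Kahane (1986).

**Lemma B.2** (Comparison). *If $\|y_i-y_j\|/r'\le\|x_i-x_j\|/r$ for all $i,j$, then $\mathcal W_{r'}(y;c)\le\mathcal W_r(x;c)$. The two families may lie in spaces of different dimensions.*

*Proof.* By scaling, take $r=r'=1$. For $p>1$ let $F(U)=(\sum_jU_j^p)^{1/p}$, and for $t\in[0,1]$ set

$$U_j(t)=c_j\exp\Big(\sqrt t\,\langle x_j,G\rangle+\sqrt{1-t}\,\langle y_j,G'\rangle-\tfrac t2\|x_j\|^2-\tfrac{1-t}2\|y_j\|^2\Big).$$

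Put $\Gamma_{ij}=U_iU_j\,\partial_{ij}F(U)$. These variables are integrable, because $|\Gamma_{ij}|\le p\sum_lU_l$. In Gaussian integration by parts the first-order terms cancel, which leaves

$$\frac{\mathrm d}{\mathrm dt}\mathbb EF(U(t))=\frac12\sum_{i,j}\big(\langle x_i,x_j\rangle-\langle y_i,y_j\rangle\big)\,\mathbb E\Gamma_{ij}.$$

Since $F$ is homogeneous of degree one, the symmetric matrix $\Gamma$ has zero row sums. The derivative therefore equals

$$-\frac14\sum_{i\ne j}\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big)\,\mathbb E\Gamma_{ij}.$$

This is nonnegative, because $\partial_{ij}F\le0$ for $i\ne j$. Integrate over $t$ and let $p\to\infty$. $\square$

**Lemma B.3** (Change of Scale). *Let $f_0,\dots,f_{A-1}$ be networks with profile $\alpha$. For every finite $K$, $r>0$, and $u\ge0$,*

$$\log\mathcal W_{e^{-u}r}\Big(\bigcup_af_a(K)\Big)\le\log\mathcal W_r(K)+\kappa(u).$$

*Proof.* First consider one matrix $W$ and a number $\theta>0$. Let $\Lambda$ be the diagonal matrix on the domain of $W$ with entries $\max\{1,\varsigma_i(W)/\theta\}$. By the singular value decomposition, there is an orthogonal $O$ with $\|Wx\|/\theta\le\|\Lambda Ox\|$ for all $x$. Lemma B.2 and the substitution $z=\Lambda Oz'$ give

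$$\mathcal W_{\theta r}(WK)\le\mathcal W_r(\Lambda OK)=\det\Lambda\int\max_{x\in K}\gamma_r\big(\Lambda O(z'-x)\big)\,\mathrm dz'\le\det\Lambda\cdot\mathcal W_r(K). \tag{B.3}$$

The last step uses $\|\Lambda Ov\|\ge\|v\|$.

Now fix one network $f$. Let $\bar\alpha_i=\prod_l\varsigma_i(W_l)$, and let $j\le m$ be the number of indices with $\bar\alpha_i>e^{-u}$. With the convention $\varsigma_0=\infty$, the intermediate value theorem gives finite positive numbers

$$\theta_l\in[\varsigma_{j+1}(W_l),\varsigma_j(W_l)]\qquad\text{with}\qquad\prod_l\theta_l=e^{-u}.$$

Apply (B.3) to $W_l$ with $\theta=\theta_l$, and apply Lemma B.2 to $g_l$. Layer $l$ contributes the factor $\prod_{i\le j}(\varsigma_i(W_l)/\theta_l)$. Hence

$$\mathcal W_{e^{-u}r}(f(K))\le e^{ju}\omega_j\,\mathcal W_r(K).$$

Summing over the $A$ networks and using (3.2) completes the proof. $\square$

## C Proof of Theorem 5.3

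Composing $f_{h,a}$ with the projection onto the ball of radius $R$ changes neither $\phi_h^*$ nor the profile. We may therefore assume that $\|f_{h,a}\|\le R$ on all of $\mathbb R^m$. Put $C=C_0(R/\sigma)^D$. We use three lemmas.

**Lemma C.1** (Reachable Sets). *Let $T_1,T_2,\dots$ be 1-Lipschitz maps of $\mathbb R^m$. Let $K_1$ be a singleton, and let $K_{h+1}=\bigcup_af_{h,a}(T_h(K_h))$. Then $\mathcal W_\sigma(K_h)\le C$ for all $h\in[H]$.*

**Lemma C.2** (Common Noise). *Let $\varrho$ be a bounded log-concave function on $\mathbb R^m$ that is not almost everywhere zero. Let $Q(z\mid x)$ be the probability density proportional to $\gamma_\sigma(z-x)\varrho(z)$.*

1. *There is a random 1-Lipschitz map $T$ such that $T(x)\sim Q(\cdot\mid x)$ for every $x$.*
2. *For every finite $K$, we have $\int\max_{x\in K}Q(z\mid x)\,\mathrm dz\le\mathcal W_\sigma(K)$.*

**Lemma C.3** (Estimation Error). *With probability at least $1-\delta$, for all $h$ and $n$, the true density $M_h^*$ lies in $\mathcal C_h^n$, and every $M\in\mathcal C_h^n$ satisfies*

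$$\sum_{\tau<n}\mathbb E_{\pi^\tau}\,\mathrm{TV}^2\big(M(\cdot\mid s_h,a_h),M_h^*(\cdot\mid s_h,a_h)\big)\le8\beta.$$

The lemmas are proved in §C.1–C.3.

*Proof of Theorem 5.3.*

**Step 1: A common envelope.** For $h\ge2$, write $x_h=\phi^*_{h-1}(s_{h-1},a_{h-1})$, and let $p_h(s\mid x)$ be the density of $s_h$ given $x_h=x$. By Assumption 5.2, the feature $\psi_h^*(s_h)$ has a conditional density $Q_h(\cdot\mid x)$ of the form in Lemma C.2. By (3.1), the law of $s_h$ given its feature does not depend on $x$.

Draw independent maps $T_2,\dots,T_H$ from Lemma C.2(1), and let $T_1$ be the identity. The trajectory of any policy can be generated by setting $\psi_h^*(s_h)=T_h(x_h)$ and then drawing $s_h$ given this feature. This has the correct law because $T_h$ is independent of the preceding history.

Define $K_h$ as in Lemma C.1, with $K_1=\{\psi_1^*(s_1)\}$. These sets do not depend on the policy, and induction gives $x_h\in K_h$. Under every policy, the density of $s_h$ is therefore

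$$\mathbb E\,p_h(s\mid x_h)\le\mu_h(s):=\mathbb E\max_{x\in K_h}p_h(s\mid x).$$

Since $p_h(s\mid x)$ depends on $s$ only through $\psi_h^*(s)$, Lemmas C.2(2) and C.1 give

$$\int\mu_h=\mathbb E\int\max_{x\in K_h}Q_h(z\mid x)\,\mathrm dz\le\mathbb E\,\mathcal W_\sigma(K_h)\le C. \tag{C.1}$$

For $h=1$, use the point mass at $s_1$ as the base measure and take $\mu_1=1$.

**Step 2: Optimism.** Work on the event of Lemma C.3, and let

$$e_h^n(s,a)=\mathrm{TV}\big(M_h^n(\cdot\mid s,a),M_h^*(\cdot\mid s,a)\big).$$

The two mean rewards differ by at most $2e_h^n$, and the two transitions differ by at most $e_h^n$ in total variation. Optimism and the simulation lemma give

$$J^*-J(\pi^n)\le J(\pi^n;M^n_{1:H})-J(\pi^n)\le(H+1)\sum_{h=1}^H\mathbb E_{\pi^n}e_h^n(s_h,a_h). \tag{C.2}$$

**Step 3: Summation.** This step follows Xie et al. (2023). Fix $h$. Let $d_n\le\mu_h$ be the density of $(s_h,a_h)$ under $\pi^n$, and let $S_n=d_1+\dots+d_n$. Integrals now include a sum over actions, so $\int\mu_h\le AC$.

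Fix a point where $\mu_h>0$. The terms $d_n$ with $S_{n-1}<\mu_h$ sum to at most $2\mu_h$. For the other indices we have $d_n/S_{n-1}\le1$, and hence

$$\sum_{n:\,S_{n-1}\ge\mu_h}\frac{d_n^2}{S_{n-1}}\le2\mu_h\sum_{n:\,S_{n-1}\ge\mu_h}\log\frac{S_n}{S_{n-1}}\le2\mu_h\log N.$$

Lemma C.3 states that $\int S_{n-1}(e_h^n)^2\le8\beta$. The Cauchy–Schwarz inequality then gives

$$\sum_{n=1}^N\int d_ne_h^n\le2AC+4\sqrt{AC\beta N\log N}.$$

If $AC>N$, the theorem is trivial. Otherwise the right side is at most $6\sqrt{AC\beta N\log N}$, because $\beta\log N\ge1$. Substituting in (C.2) and using $H(H+1)\le2H^2$ proves the theorem. $\square$

### C.1 Proof of Lemma C.1

*Proof.* Lemmas B.2 and B.3 give (6.1). Let $\bar w=\max_{h\in[H]}w(K_h)$, which is finite. We claim that for all $h$ and all $0<r\le r'$,

$$\log\mathcal W_r(K_h)\le\lambda+D\log(r'/r)+\bar w/r'. \tag{C.3}$$

For $h=1$ the left side is zero. Suppose that the claim holds for $h$, and put $u=\log(r'/r)$. If $u\le u_*$, then (6.1), Lemma B.1, and (B.2) give

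$$\log\mathcal W_r(K_{h+1})\le\kappa(u)+\log\mathcal W_{r'}(K_h)\le\lambda+Du+\bar w/r'.$$

If $u>u_*$, then (6.1), Lemma B.1, and the induction hypothesis give

$$\log\mathcal W_r(K_{h+1})\le Du_*+\log\mathcal W_{e^{u_*}r}(K_h)\le\lambda+Du+\bar w/r'.$$

This proves (C.3).

Now choose $h$ with $w(K_h)=\bar w$, and take $r'=2r$. The lower bound in (B.2) yields

$$\frac{\bar w}r-\frac{R^2}{2r^2}\le\lambda+D+\frac{\bar w}{2r},\qquad\text{that is,}\qquad\bar w\le2(\lambda+D)r+\frac{R^2}r.$$

Optimizing over $r$ gives $\bar w\le3R\sqrt{\lambda+D}$. Finally, apply (C.3) with $r=\sigma$ and $r'=R$. $\square$

### C.2 Proof of Lemma C.2

For constant $\varrho$, both claims are immediate with $T(x)=x+\sigma G$. In general we use the Föllmer process, whose contraction properties were studied by Mikulincer & Shenfeld (2024). We combine it with a shifting argument in the style of Feldman et al. (2018).

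*Proof.* By scaling, take $\sigma=1$.

**Step 1: Chains of contractions.** Consider a chain of $n$ steps $y\mapsto F_i(y)+\sqrt\varepsilon\,G_i$, where each $F_i$ is 1-Lipschitz and the $G_i$ are independent standard Gaussians. Let $p(z\mid x)$ be its $n$-step transition density. We claim that for all finite weighted families,

$$\int\max_jc_j\,p(z\mid x_j)\,\mathrm dz\le\mathcal W_{\sqrt{n\varepsilon}}(x;c). \tag{C.4}$$

For $n=1$ this is Lemma B.2. For $n>1$, let $p'$ be the density of the last $n-1$ steps, and let $y_j=F_1(x_j)$. Shifting the first Gaussian by $y_j/(n\sqrt\varepsilon)$ gives

$$p(z\mid x_j)=\mathbb E\Big[\xi_j\;p'\big(z\mid(1-\tfrac1n)y_j+\sqrt\varepsilon\,G\big)\Big],\qquad\xi_j=\exp\Big(\frac{\langle y_j,G\rangle}{n\sqrt\varepsilon}-\frac{\|y_j\|^2}{2n^2\varepsilon}\Big).$$

Move the maximum inside the expectation. Conditionally on $G$, apply the induction hypothesis with weights $c_j\xi_j$, and remove the common translation $\sqrt\varepsilon\,G$. By (B.1), the left side of (C.4) is at most

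$$\mathbb E\max_jc_j\exp\Big(\frac{\langle y_j,\,G+\sqrt{n-1}\,G'\rangle}{n\sqrt\varepsilon}-\frac{\|y_j\|^2}{2n\varepsilon}\Big)=\mathcal W_{\sqrt{n\varepsilon}}(y;c).$$

Lemma B.2 now gives (C.4).

**Step 2: Approximating $Q$ by such chains.** Let $v_t=\varrho*\gamma_{\sqrt t}$. This function is smooth, positive, and bounded, and it is log-concave by Prékopa's theorem. The matrix $\nabla^2\log v_t+I/t$ equals $t^{-2}$ times a covariance matrix. Thus

$$-I/t\preceq\nabla^2\log v_t\preceq0.$$

Fix $\vartheta\in(0,1)$ and a Brownian motion $\mathsf B$. On $[0,1-\vartheta]$, consider

$$\mathrm dY_t=\nabla\log v_{1-t}(Y_t)\,\mathrm dt+\mathrm d\mathsf B_t,\qquad Y_0=x.$$

The drift is smooth and uniformly Lipschitz in space. The solution is the Doob transform of Brownian motion by the bounded martingale $v_{1-t}(x+\mathsf B_t)/v_1(x)$. Hence $Y_{1-\vartheta}$ has density

$$\gamma_{\sqrt{1-\vartheta}}(z-x)\,v_\vartheta(z)/v_1(x).$$

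As $\vartheta\to0$, this converges to $Q(z\mid x)$ almost everywhere, and therefore in total variation by Scheffé's lemma.

The Euler scheme with step $\varepsilon=(1-\vartheta)/n\le\vartheta$ is a chain of the type in Step 1, because the Jacobian of $y\mapsto y+\varepsilon\nabla\log v_{1-t}(y)$ lies between $0$ and $I$. As $n\to\infty$, its endpoint converges in law to $Y_{1-\vartheta}$. Using the same Gaussians for all starting points makes the endpoint a random 1-Lipschitz function of $x$.

A diagonal choice of $\vartheta_i\to0$ and $n_i\to\infty$ thus gives random 1-Lipschitz maps $T^i$ such that $T^i(x)$ converges in law to $Q(\cdot\mid x)$ for all rational $x$. The same holds for all $x$, by the Lipschitz property and the continuity of $Q$ in $x$.

**Step 3: Passing to the limit.** By the Arzelà–Ascoli theorem and the tightness of $T^i(0)$, the laws of the $T^i$ are tight for locally uniform convergence. Any subsequential limit proves the first claim.

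For finitely many probability measures $P_j$, inner regularity gives

$$\int\max_j\mathrm dP_j=\sup\sum_j\int\chi_j\,\mathrm dP_j,$$

where the supremum is over continuous $\chi_j\ge0$ with $\sum_j\chi_j\le1$. This quantity is therefore lower semicontinuous under weak convergence. By (C.4),

$$\int\max_{x\in K}Q(z\mid x)\,\mathrm dz\le\liminf_i\mathcal W_{\sqrt{1-\vartheta_i}}(K)=\mathcal W_1(K).\qquad\square$$

### C.3 Proof of Lemma C.3

*Proof.* Put $\iota=\log(2H\mathcal N(\eta)/\delta)$, so that $\beta=\iota+N\eta$. Fix $h$ and a member $M_0$ of the cover. Define

$$Z_n=\mathcal L_h^n(M_0)-\mathcal L_h^n(M_h^*),\qquad E_n=\sum_{\tau<n}\mathbb E_{\pi^\tau}\Big[1-\int\sqrt{M_0M_h^*}\Big].$$

Both $e^{Z_n}$ and $e^{Z_n/2+E_n}$ are nonnegative supermartingales that start at 1. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $Z_n\le\iota$ and $E_n\le\iota-Z_n/2$ for all $h$, $n$, and $M_0$.

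The first inequality gives $\sup\mathcal L_h^n\le\mathcal L_h^n(M_h^*)+\beta$, so $M_h^*\in\mathcal C_h^n$.

Now let $M_0$ approximate some $M\in\mathcal C_h^n$. Then $-Z_n\le\beta+N\eta$, and hence $E_n\le3\beta/2$. We also have $\mathrm{TV}(M,M_0)\le\eta$ and $\mathrm{TV}^2(M_0,M_h^*)\le2(1-\int\sqrt{M_0M_h^*})$. The sum in the lemma is therefore at most $4E_n+2N\eta^2\le8\beta$. $\square$

## D Proof of Theorem 5.4

### D.1 From Reachable Targets to a Lower Bound

We say that the dynamics have *$V$ targets at step $h_0$* if there are $\rho>0$, points $x_1,\dots,x_V$, and $V$ fixed action sequences with two properties. The points are at pairwise $\ell_\infty$-distance at least $4\rho$. Under the $v$-th sequence, $\|s_{h_0}-x_v\|_\infty\le\rho$ with probability at least $3/4$.

**Lemma D.1.** *Suppose that there are $V\ge8$ targets at a step $h_0\le H$, and let $\epsilon\le1/16$. There is a class of $VA+1$ Bernoulli rewards on which every algorithm with $N\le VA/(3200\epsilon^2)$ has worst-case expected suboptimality at least $2\epsilon$.*

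*Proof.* Let $b_v(s)=\min\{1,(2-\|s-x_v\|_\infty/\rho)_+\}$. The sets $\{b_v>0\}$ are disjoint. In the null instance, all mean rewards equal $1/2$. In instance $(v,a)$, the mean reward of action $a$ at step $h_0$ is raised by $4\epsilon b_v(s)$.

Call an episode a *hit* for $(v,a)$ if $b_v(s_{h_0})>0$ and $a_{h_0}=a$. Under the null instance, let $n_{va}$ be the expected number of hits during learning, and let $q_{va}$ be the probability that the output policy makes a hit. Then $\sum n_{va}\le N$ and $\sum q_{va}\le1$. Hence some pair has $n_{va}\le2N/(VA)$ and $q_{va}\le2/(VA)\le1/8$.

For $0\le x\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le3x^2$. By the chain rule, the divergence from the null instance to instance $(v,a)$ is at most $48\epsilon^2n_{va}\le0.03$. Pinsker's inequality bounds their total variation distance by $1/8$.

In instance $(v,a)$, the output policy therefore makes a hit with probability at most $1/4$. Its expected value is at most $H/2+\epsilon$, whereas $J^*\ge H/2+3\epsilon$. $\square$

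It remains to construct the targets at a step $h_0=O(\log X)$. Since $V\le A^{h_0}$, this also gives $\log|\mathcal R|=O(\log X)$.

In both constructions, $W=\mathrm{diag}(\alpha)$ and $\mathcal S=[0,\ell]^m$ with $\ell=R/(4\sqrt m)$. The initial state is the center of the cube, and we use coordinates centered there. We write $\mathbf e_i$ for the standard basis vectors. From step $h_0$ on, $\phi_h^*$ is any admissible network.

A transition can be sampled by drawing $\phi_h^*+\sigma G$ and drawing again only if the result is outside $\mathcal S$. It therefore suffices to analyze additive noise, on an event on which the path stays in $\mathcal S$.

### D.2 Non-Expanding Profiles

*Proof of Theorem 5.4(2).* Set

$$n_0=\lceil m\log_AX\rceil,\qquad\rho=\sigma\log X,\qquad U=\log\frac{\ell}{16\rho An_0},\qquad n=\Big\lfloor\frac{DU}{\log A}\Big\rfloor.$$

For large $X$ we have $0<U\le\log X$, and hence $n\le n_0$. We use $n$ steps and index each by the number $t\in\{0,\dots,n-1\}$ of steps that follow it.

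A *slot* is a pair $(i,j)$ with $\alpha_i>0$ and $j\in\{0,1,\dots\}$. It is *available at $t$* if $A^j\alpha_i^{-t}\le e^U$. For $t\ge1$, Lemma B.1 shows that the number of available slots is at least

$$\frac{\sum_i(U+t\log\alpha_i)_+}{\log A}=\frac{t\,\kappa(U/t)}{\log A}-t\ge n-t.$$

The same bound holds for $t=0$, because at least $D$ of the $\alpha_i$ are nonzero. Proceeding from $t=n-1$ down to $0$, we can therefore assign distinct available slots to the steps.

If step $t$ has slot $(i,j)$, let

$$\phi^*(s,a)=Ws+4\rho\,a\,A^j\alpha_i^{-t}\,\mathbf e_i.$$

Without noise, this action contributes $4\rho aA^j\mathbf e_i$ to the final state. The slots are distinct, so the $A^n$ action sequences end at distinct points of $4\rho\mathbb Z^m$. Each bias has size at most $\ell/(4n_0)$, so all noiseless paths stay within $\ell/4$ of the center.

At any time, each coordinate of the accumulated noise has variance at most $n_0\sigma^2$. The probability that one of them ever exceeds $\rho$ in absolute value is at most $2mn_0\exp(-\log^2X/(2n_0))$, which tends to zero. For large $X$ we also have $\rho\le\ell/4$. We thus obtain

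$$V=A^n\ge e^{DU}/A\ge c\,(X/\log^2X)^D$$

targets.

In the original coordinates, $\phi^*(s,a)=Ws+b$ with $b\ge0$ coordinatewise. Its values lie in $[0,5\ell/4]^m$, so their norm is at most $R$. On the nonnegative orthant this map is a ReLU network with $L$ layers $W^{1/L}$ and bias $b$ in the last layer. Lemma D.1 completes the proof. $\square$

### D.3 General Profiles

*Proof of Theorem 5.4(1).* Choose $D'\in(0,D)$ and an even integer $q\ge4\sqrt m$ such that $D'(1-\log_q2)>D-\zeta$. Let $p=\lceil D'\rceil$. Put $\tau_i=1$ for $i<p$, and $\tau_p=D'-p+1$. Then $\alpha_p>0$, and

$$\log A+\sum_{i\le p}\tau_i\log\alpha_i>0. \tag{D.1}$$

Indeed, the piecewise linear interpolation of $j\mapsto\log(A\omega_j)$ is concave, positive at $0$, and nonnegative at $D$.

Time is divided into blocks of $t_0$ steps. Define

$$\Delta_i=\lceil-t_0\log_q\alpha_i\rceil+2,\qquad\Delta=\max_{i\le p}|\Delta_i|,\qquad P=\lfloor t_0\log_qA\rfloor,$$

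so that $\alpha_i^{t_0}\ge q^{2-\Delta_i}$. By (D.1), we can fix $t_0$ so large that

$$P\ge2p+\Big(\sum_{i\le p}\tau_i\Delta_i\Big)_+. \tag{D.2}$$

None of these quantities depends on $X$.

**Step 1: Registers.** A *slot* is a pair $(i,j)$ with $i\le p$, $j\ge1$, and $\lfloor\tau_ij\rfloor>\lfloor\tau_i(j-1)\rfloor$. We call $j$ its *level*. Coordinate $i$ has exactly $\lfloor\tau_ij\rfloor$ slots of level at most $j$.

For $n\ge0$, let $\mathcal I_n$ consist of the slots with $j\le n_i$, where

$$n_i=n\quad\text{if }\Delta_i<0,\qquad n_i=(n-2\Delta)_+\quad\text{if }\Delta_i\ge0.$$

Then $\mathcal I_0$ is empty, and $|\mathcal I_n|\ge D'(n-2\Delta)-p$.

Let $\Sigma=\{0,2,\dots,q-2\}$. A word $v\in\Sigma^{\mathcal I_n}$ is stored at the point

$$x(v)=\sum_{(i,j)\in\mathcal I_n}v_{ij}\,q^{-j}\,\mathbf e_i\in[0,1]^p\times\{0\}^{m-p}.$$

If $j$ is the smallest level at which $v$ and $v'$ differ in coordinate $i$, then

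$$q^{-j}\le|x_i(v)-x_i(v')|\le q^{1-j}. \tag{D.3}$$

**Step 2: Parents.** We claim that all but at most $P$ slots $(i',j')\in\mathcal I_{n+1}$ can be given distinct *parents* $(i,j)\in\mathcal I_n$ with $j+\Delta_i\le j'$.

Fix $j'\ge1$. Take the number of slots of $\mathcal I_{n+1}$ of level at most $j'$, and subtract the number of slots $(i,j)\in\mathcal I_n$ with $j+\Delta_i\le j'$. The difference is at most

$$2p+\sum_i\tau_i\delta_i,\qquad\text{where}\quad\delta_i=\min\{j',n_i\}-\min\{(j'-\Delta_i)_+,n_i\}.$$

There are two cases.

- If $j'\le n-\Delta$, then $\delta_i=\Delta_i$ when $\Delta_i<0$, and $\delta_i\le\Delta_i$ when $\Delta_i\ge0$.
- If $j'>n-\Delta$, then every $\delta_i\le0$. This is clear when $\Delta_i<0$. When $\Delta_i\ge0$, it follows from $(j'-\Delta_i)_+\ge n_i$.

By (D.2), the difference is at most $P$ in both cases. Add $P$ dummy parents that are eligible for every slot, and treat the slots of $\mathcal I_{n+1}$ in increasing order of level. An unused eligible parent is then always available, which proves the claim.

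Fix a surjection $\mathcal A^{t_0}\to\Sigma^P$, which exists because $A^{t_0}\ge q^P$. It assigns digits to the dummy parents. Copying the digit of each parent to its child defines a surjection

$$\Theta_n:\Sigma^{\mathcal I_n}\times\mathcal A^{t_0}\to\Sigma^{\mathcal I_{n+1}}.$$

**Step 3: The recoding is a contraction.** Let $E=\alpha_1^{t_0}+2\sqrt p$. At step $t\in[t_0]$ of a block, apply the map

$$s\mapsto Ws+a_tEA^{t-1}\alpha_1^{t-t_0}\mathbf e_1. \tag{D.4}$$

Without noise, a block that starts at $x(v)$ and uses the actions $\mathbf a=(a_1,\dots,a_{t_0})$ ends at

$$y(v,\mathbf a)=W^{t_0}x(v)+E\Big(\sum_ta_tA^{t-1}\Big)\mathbf e_1.$$

We show that the map $y(v,\mathbf a)\mapsto x(\Theta_n(v,\mathbf a))$ is $\frac12$-Lipschitz.

If $\mathbf a\ne\mathbf a'$, the two inputs are at distance at least $2\sqrt p$, while the two outputs are at distance at most $\sqrt p$.

If $\mathbf a=\mathbf a'$, let $j'$ be the smallest level at which the output words differ. By (D.3), the outputs are at distance at most $\sqrt p\,q^{1-j'}$. The words $v$ and $v'$ differ at some parent $(i,j)$ with $j+\Delta_i\le j'$. Hence the inputs are at distance at least $\alpha_i^{t_0}q^{-j}\ge q^{2-j'}$. The ratio is at most $\sqrt p/q\le1/2$.

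The same estimates show that distinct pairs $(v,\mathbf a)$ give inputs at distance at least $q^{-n-\Delta}$.

Let $n_*$ be the total number of blocks, and put $\rho_0=q^{-n_*-\Delta}/4$. For $n<n_*$, define $F_n$ to equal $x(\Theta_n(v,\mathbf a))$ on the ball of radius $\rho_0$ around $y(v,\mathbf a)$. The distance between two such balls is at least half the distance between their centers, so $F_n$ is 1-Lipschitz. Kirszbraun's theorem extends it to a 1-Lipschitz map of $\mathbb R^m$. In the last step of block $n$, we follow (D.4) by $F_n$.

**Step 4: Noise.** All noiseless points lie within some distance $E'\ge1$ of the origin, where $E'$ does not depend on $n_*$. Rescale the construction by $r_0=\ell/(4E')$, and follow every step by the projection onto $\mathcal S$. Each prediction now has the form $g(Ws)$ with $g$ 1-Lipschitz, and it has norm at most $R$. Assumption 5.1 therefore holds.

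Let $n_*$ be the largest integer such that

$$\rho:=r_0\rho_0\ge t_0\max\{1,\alpha_1\}^{t_0}\,\sigma\log X.$$

Then $n_*=O(\log X)$ and $q^{n_*}\ge cX/\log X$. For large $X$, with probability at least $3/4$, all $t_0n_*$ noise vectors have norm at most $\sigma\log X$.

On this event, a block that starts within $\sigma\log X$ of its noiseless position stays within $\rho$ of its noiseless path. The map $F_n$ removes this deviation, so the next block again starts within $\sigma\log X$ of its noiseless position. Since $\rho\le\ell/4$, the path stays in $\mathcal S$ and the projections have no effect.

Each $\Theta_n$ is surjective, so every word in $\Sigma^{\mathcal I_{n_*}}$ is reached by some fixed action sequence. By (D.3), the corresponding points are at pairwise $\ell_\infty$-distance at least $r_0q^{-n_*}\ge4\rho$. For large $X$, the number of targets is thus

$$V=(q/2)^{|\mathcal I_{n_*}|}\ge c\,(X/\log X)^{D'(1-\log_q2)}\ge c\,X^{D-\zeta}.$$

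Lemma D.1 completes the proof. $\square$

## E Proofs of Corollaries 5.5 and 5.6 and Proposition 5.7

*Proof of Corollary 5.5.* Theorem 5.3 with $\eta=0$ and $\delta=\epsilon/(2H)$ gives $N^\star(X)\le X^D(\log X)^{O(1)}$. The problem of Theorem 5.4(1) with $H=\lceil c'\log X\rceil$ has $|\mathcal M|\le H|\mathcal R|$, so it is admissible for large $X$. It gives $N^\star(X)\ge cX^{D-\zeta}$ for every $\zeta>0$. $\square$

*Proof of Corollary 5.6.* By the inequality of arithmetic and geometric means,

$$\prod_l\prod_{i\le j}\varsigma_i(W_l)\le\omega_j:=\Big(\frac B{Lj}\Big)^{Lj/2}.$$

The sequence $\log\omega_j$, with $\omega_0=1$, is concave. Hence $\alpha_j=\omega_j/\omega_{j-1}$ is a common profile for all the networks. By (3.2),

$$\kappa(L/2)\le\log A+\max_{x>0}\frac x2\Big(1+\log\frac Bx\Big)=\log A+\frac B2,$$

$$\lambda=\kappa(0)\le\log A+\max_{x>0}\frac x2\log\frac Bx=\log A+\frac B{2e}.$$

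Lemma B.1 gives the bound on $D$, and the bound on $C_0$ follows by substitution.

For the lower bound, take $m=\lfloor B/L\rfloor$ and $\alpha=(1,\dots,1)$ in Theorem 5.4(2). Then $D=m$, and the squared weights sum to $Lm\le B$. $\square$

*Proof of Proposition 5.7.* Index the coordinates of $\mathbb R^m$ by the nodes of a binary tree of depth $n=\lfloor X^2/4\rfloor$, so that $m\le2e^{X^2/4}$. Let $\mathcal S$ be the union of the balls of a small radius $\rho$ around the points $R\mathbf e_v$. Take $\psi_h^*$ to be the identity, and start at the center of the ball of the root.

Let $\phi_h^*(s,a)=\Pi_as/2$, where $\Pi_a$ sends the basis vector of each internal node to that of its $a$-th child, and sends the leaves to zero. Assumption 5.1 holds with $\alpha_i=1/2$ for all $i$. Hence $D=1$ and $\lambda=\log2$.

As $\rho\to0$, the energy in (3.1) tends to $X^2/8$ on the ball of the intended child, and to $5X^2/8$ on every other ball. For small enough $\rho$, an action sequence therefore misses its leaf with probability at most $2nm\,e^{-X^2/2}$, which tends to zero. This gives $2^n$ targets. Lemma D.1 with $\epsilon=1/16$ completes the proof. $\square$
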